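\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem*{assumption}{Assumption}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Ent}{Ent}

\title{A Short Proof of the Dimension-free Ergodicity of\\
Path Integral Molecular Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path integral molecular dynamics (PIMD) computes quantum thermal averages by
sampling a classical ring polymer with $N$ beads or $N$ Matsubara modes. Ye and
Zhou proved, by the generalized $\Gamma$ calculus, that the preconditioned
underdamped Langevin dynamics of this polymer converges at a rate independent
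of $N$. We give a short proof of their theorem, for the same functional and
with a rate at least as large. The proof translates a trajectory by a
deterministic damped rotation and applies Girsanov's theorem and H\"older's
inequality. It requires no computation with the generator and no second
derivatives of the semigroup. We also show that the number of modes may exceed
the number of quadrature points, as Ye and Zhou conjectured.
\end{abstract}

\noindent\textbf{AMS subject classifications:} 37A30, 60H10, 82B31.\\
\textbf{Key words:} path integral molecular dynamics, Matsubara modes,
ergodicity, hypocoercivity, Girsanov's theorem.

\section{Introduction}

The equilibrium properties of a quantum system are given by thermal averages.
Feynman's path integral \cite{feynman} writes these as averages over closed
loops, and path integral molecular dynamics (PIMD) evaluates them by running a
thermostat on a finite-dimensional space of loops; see \cite{cmmr} for an
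introduction. The standard PIMD describes a loop by $N$ beads, and the
Matsubara mode PIMD describes it by $N$ Fourier coefficients. Both become exact
only as $N\to\infty$, so it matters whether the sampling slows down as $N$
grows.

This question was studied for quadratic potentials in \cite{llz,cayley}, and
for preconditioned Hamiltonian Monte Carlo in \cite{phmc}. Ye and Zhou
\cite{yz} answered it for the preconditioned Langevin thermostat, when the
potential has bounded Hessian and is a bounded perturbation of a strongly
convex function. They showed that a weighted sum $W$ of the entropy and a
twisted Fisher information decays exponentially at an explicit rate independent
of $N$.

Functionals of this kind come from Villani's theory of hypocoercivity
\cite{villani}. The shortest proofs of their decay that we know are those of
Baudoin \cite[Theorem~2.11]{baudoin} and Monmarch\'e \cite{gamma}, and
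\cite{yz} follows the latter. They differentiate along the semigroup. This
takes the entropy dissipation identity, commutators of the generator with the
gradient, and a Bochner-type inequality for $|\nabla f|^2/f$. It also takes a
regularity argument to justify the differentiation (see the proofs of
\cite[Lemmas~2.6 and~2.7]{baudoin}). A discrete-time version \cite{hmc}
reaches the Langevin dynamics as a limit of Hamiltonian Monte Carlo chains,
with different constants. Recent work uses optimal transport to obtain the
decay of the entropy itself, with the sharp rate for convex potentials
\cite{lu,lilu}.

The contribution of this paper is a proof of the theorem of Ye and Zhou that
needs none of these tools. After a linear change of variables, $W=m\Ent+I$,
where $m$ is a constant and $I$ is the ordinary Fisher information. We
translate a trajectory by a deterministic vector that rotates and shrinks like
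$e^{-t}$, and absorb the resulting error in the Brownian motion. The Girsanov
density is paid for by entropy, and the translation left at time $t$ is paid
for by Fisher information. This gives directly, for every $t$,
\begin{equation}\label{eq:key}
  m\Ent(P_tf)+I(P_tf)\le m\Ent(f)+e^{-t}I(f),
\end{equation}
and the theorem follows from the log-Sobolev inequality. The force enters only
through its Lipschitz constant. A separate one-line bound on that constant
settles the conjecture in \cite[Remark~3.2]{yz}.

The ingredients have precedents. Harnack inequalities were derived from
Girsanov's theorem and H\"older's inequality by Arnaudon, Thalmaier and Wang
\cite{atw}, and their link with gradient--entropy estimates is standard
\cite[Chapter~1]{wang}. The closest work is that of Guillin and Wang \cite{gw},
who translate kinetic trajectories by a deterministic vector that vanishes at
time $t$; see also \cite{acz} for later Harnack inequalities. This costs
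$t^{-3}$ for small $t$ and yields regularization, while for convergence to
equilibrium they invoke Villani's theorem. Letting two trajectories approach
each other without meeting is the idea of asymptotic coupling, used for
gradient estimates in \cite{hm,xu,bwy}. The variable ``position plus velocity''
is familiar from kinetic couplings \cite{egz}. What we add is the particular
translation \eqref{eq:shift} and the observation that it gives \eqref{eq:key}
with exactly the weight $m$ of \cite{yz}.

Section~\ref{sec:setup} recalls the two forms of PIMD and introduces the change
of variables. Section~\ref{sec:erg} states and proves the ergodicity results.
Appendix~\ref{app} contains the bound on the Lipschitz constant and a routine
truncation argument.

\section{Formulation of the Matsubara mode PIMD}\label{sec:setup}

In this section we recall the dynamics of \cite{yz}, where its derivation from
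the path integral can be found, and rewrite it in the coordinates used in the
proofs.

\subsection{Matsubara modes and the preconditioned dynamics}

Consider the Hamiltonian $\hat p^2/2+V(\hat q)$ on $\R^d$ at inverse
temperature $\beta>0$. The Matsubara modes on $[0,\beta]$ and their frequencies
are $c_0=\beta^{-1/2}$, $\omega_0=0$, and
\[
  c_{2n-1}(\tau)=\sqrt{\tfrac2\beta}\,\sin\frac{2\pi n\tau}\beta,\qquad
  c_{2n}(\tau)=\sqrt{\tfrac2\beta}\,\cos\frac{2\pi n\tau}\beta,\qquad
  \omega_{2n-1}=\omega_{2n}=\frac{2\pi n}\beta\qquad(n\ge1).
\]
Fix $a>0$, and put $\alpha_k=\omega_k^2+a$ and $V^a(q)=V(q)-a|q|^2/2$. For a
discretization size $D\in\mathbb N$ let
$\sigma_D=\frac\beta D\sum_{j=0}^{D-1}\delta_{j\beta/D}$, and let
$\sigma_\infty$ be the Lebesgue measure on $[0,\beta]$. Each $\sigma_D$ has
mass $\beta$. The loop with coordinates $\xi=(\xi_0,\dots,\xi_{N-1})\in\R^{dN}$
has the potential energy
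\[
  \mathcal V(\xi)=\int V^a\Big(\sum_{k=0}^{N-1}\xi_kc_k(\tau)\Big)\,
  \sigma_D(\d\tau).
\]
With independent Brownian motions $B_0,\dots,B_{N-1}$ in $\R^d$, the overdamped
Matsubara mode PIMD is
\begin{equation}\label{eq:over}
  \d\xi_k=-\big(\xi_k+\alpha_k^{-1}\nabla_{\xi_k}\mathcal V(\xi)\big)\d t
  +\sqrt{2/\alpha_k}\,\d B_k,
\end{equation}
and the underdamped Matsubara mode PIMD is
\begin{equation}\label{eq:under}
  \d\xi_k=\eta_k\,\d t,\qquad
  \d\eta_k=-\big(\xi_k+\alpha_k^{-1}\nabla_{\xi_k}\mathcal V(\xi)+\eta_k\big)
  \d t+\sqrt{2/\alpha_k}\,\d B_k.
\end{equation}
These are Langevin dynamics with masses $\alpha_k$, and they preserve the
respective Boltzmann distributions
\[
  \pi\propto\exp\Big\{-\frac12\sum_{k}\alpha_k|\xi_k|^2-\mathcal V(\xi)\Big\},
  \qquad
  \mu\propto\exp\Big\{-\frac12\sum_{k}\alpha_k\big(|\xi_k|^2+|\eta_k|^2\big)
  -\mathcal V(\xi)\Big\}.
\]
For a positive integrable function $f$, the entropy with respect to a
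probability measure $\nu$ and the twisted Fisher information are
\begin{align*}
  \Ent_\nu(f)&=\int f\log f\,\d\nu-\int f\,\d\nu\,\log\int f\,\d\nu,\\
  I(f)&=\sum_{k=0}^{N-1}\frac1{\alpha_k}\int
  \frac{|\nabla_{\eta_k}f-\nabla_{\xi_k}f|^2+|\nabla_{\eta_k}f|^2}{f}\,\d\mu.
\end{align*}
Gradients are taken in the weak sense when $f$ is not smooth.

\subsection{The standard PIMD in normal modes}\label{sec:std}

The standard PIMD samples $N$ beads $q_0,\dots,q_{N-1}\in\R^d$ with the energy
\[
  \frac N{2\beta}\sum_{j=0}^{N-1}|q_{j+1}-q_j|^2
  +\frac\beta N\sum_{j=0}^{N-1}V(q_j),\qquad q_N=q_0.
\]
For odd $N$, the functions $c_0,\dots,c_{N-1}$ form an orthonormal basis of
$L^2(\sigma_N)$ that diagonalizes the first sum. The same holds for even $N$
once $c_{N-1}$ is replaced by $\beta^{-1/2}\cos(N\pi\tau/\beta)$. If
$q_j=\sum_k\xi_kc_k(j\beta/N)$, the energy becomes
$\frac12\sum_k\alpha_k|\xi_k|^2+\mathcal V(\xi)$, where now
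\begin{equation}\label{eq:std}
  D=N,\qquad
  \alpha_k=\frac{4N^2}{\beta^2}\sin^2\frac{\lceil k/2\rceil\pi}{N}+a.
\end{equation}
The preconditioned standard PIMD is \eqref{eq:under} with these data, and $\mu$
and $I$ are defined by the same formulas as before.

\subsection{A linear change of variables}\label{sec:change}

In either model, define $z=(x,y)\in\R^{dN}\times\R^{dN}$ by
\[
  x_k=\sqrt{\alpha_k}\,\xi_k,\qquad y_k=\sqrt{\alpha_k}\,(\xi_k+\eta_k).
\]
Then $\mathcal V(\xi)=\Psi(x)$, where
\begin{equation}\label{eq:Psi}
  \Psi(x)=\int V^a(Tx)\,\d\sigma_D,\qquad
  Tx=\sum_{k=0}^{N-1}\alpha_k^{-1/2}x_kc_k\in L^2(\sigma_D;\R^d).
\end{equation}
The dynamics \eqref{eq:under} turns into the following equation for
$Z_t=(X_t,Y_t)$, with a Brownian motion $B$ in $\R^{dN}$:
\begin{equation}\label{eq:sde}
  \d X_t=(Y_t-X_t)\,\d t,\qquad
  \d Y_t=-\big(X_t+\nabla\Psi(X_t)\big)\d t+\sqrt2\,\d B_t.
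\end{equation}
Since $\nabla_{\xi_k}=\sqrt{\alpha_k}(\nabla_{x_k}+\nabla_{y_k})$ and
$\nabla_{\eta_k}=\sqrt{\alpha_k}\,\nabla_{y_k}$, the weights and the twist
disappear from $I$. With $\nabla$ the Euclidean gradient in $z$,
\begin{equation}\label{eq:mu}
  \mu\propto\exp\Big\{-\frac{|x|^2+|y-x|^2}2-\Psi(x)\Big\},\qquad
  I(f)=\int\frac{|\nabla f|^2}f\,\d\mu=4\int\big|\nabla\sqrt f\,\big|^2\d\mu.
\end{equation}

\section{Uniform-in-$N$ ergodicity}\label{sec:erg}

Section~\ref{sec:results} lists the assumptions and the results. The overdamped
case, which is immediate in the new coordinates, is recorded in
Section~\ref{sec:over}. The main argument is in Section~\ref{sec:under}, and
Section~\ref{sec:ext} applies it to the standard PIMD.

\subsection{Assumptions and summary of results}\label{sec:results}

The conditions on the potential are those of \cite{yz}.

\begin{assumption}
The function $V^a$ is twice differentiable, and there are $M_1,M_2\ge0$ such
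that
\begin{enumerate}
\item[(i)] $V^a=V^c+V^b$, where $V^c$ is convex and $|V^b|\le M_1$;
\item[(ii)] $-M_2I_d\preccurlyeq\nabla^2V^a\preccurlyeq M_2I_d$ on $\R^d$.
\end{enumerate}
\end{assumption}

Their third assumption, $N\le D$, will only affect a constant. Set
\begin{equation}\label{eq:W}
  \ell=\begin{cases}
    M_2/a,&N\le D,\\
    M_2\,(1/a+\beta^2/12),&N>D,
  \end{cases}
  \qquad m=1+\ell^2,\qquad W(f)=m\Ent_\mu(f)+I(f).
\end{equation}
For $N\le D$ this is exactly the functional of \cite[(3.5)]{yz}.
Table~\ref{tab} compares the results. In each row treated in \cite{yz}, our
rate is at least as large as the rate there, because
\[
  2+3\big(1+M_2^2/a^2\big)e^{2\beta M_1}
  \le\frac{3M_2^2+5a^2}{a^2}\,e^{2\beta M_1}.
\]
Hence Theorems~\ref{thm:over}--\ref{thm:std} below contain Theorems~3.1--3.3 of
\cite{yz}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccc}
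\toprule
dynamics & assumptions & functional & rate here & rate in \cite{yz}\\
\midrule
overdamped & (i) & $\Ent_\pi$ & $e^{-2\beta M_1}$ & $e^{-4\beta M_1}$\\
underdamped, $N\le D$ & (i), (ii) & $W$ & $\Lambda$ & $\lambda_2$\\
underdamped, $N>D$ & (i), (ii) & $W$ & $\Lambda$ & conjectured\\
standard & (i), (ii) & $W$ & $\Lambda$ & $\lambda_2$ (odd $N$)\\
\bottomrule
\end{tabular}
\caption{A rate $\lambda$ means decay by the factor $e^{-2\lambda t}$. Here
$\Lambda=(2+3me^{2\beta M_1})^{-1}$ and
$\lambda_2=a^2e^{-4\beta M_1}/(3M_2^2+5a^2)$.}
\label{tab}
\end{table}

The assumptions are used as follows. By (i) and \eqref{eq:Psi}, $\Psi$ is the
sum of a convex function and a function bounded by $\beta M_1$ in absolute
value. By (ii) and Lemma~\ref{lem:lip}, $\nabla\Psi$ is $\ell$-Lipschitz.

As in \cite{yz}, we use the classical log-Sobolev inequality that follows from
the Bakry--\'Emery criterion (\cite[Section~5.7]{bgl}; see \cite{bl} for a
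proof without smoothness) and the Holley--Stroock perturbation lemma \cite{hs}.
Let $\nu\propto e^{-U-\psi}$ be a probability measure on $\R^n$, where
$U-\frac\rho2|\cdot|^2$ is convex, $\rho>0$, and $|\psi|\le b$. Then, for
positive locally Lipschitz $f\in L^1(\nu)$,
\begin{equation}\label{eq:lsi}
  \Ent_\nu(f)\le\frac{e^{2b}}{2\rho}\int\frac{|\nabla f|^2}f\,\d\nu.
\end{equation}

\begin{remark}
The gain from $e^{-4\beta M_1}$ to $e^{-2\beta M_1}$ comes only from using the
perturbation lemma with its usual constant. When $M_1>0$, the rates are still
exponentially small at low temperature.
\end{remark}

\begin{remark}
For $N>D$, the weight $m$ exceeds the weight $1+M_2^2/a^2$ of \cite{yz} by a
factor of at most $(1+a\beta^2/12)^2$. The functional of \cite{yz} therefore
decays at the rate $\Lambda$ with this prefactor. Neither constant depends on
$N$ or $D$, which proves the conjecture in \cite[Remark~3.2]{yz}.
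\end{remark}

\subsection{Ergodicity of the overdamped dynamics}\label{sec:over}

The argument here is that of \cite{yz}. The change of variables makes the
computation of $\Gamma_2$ unnecessary.

\begin{theorem}\label{thm:over}
Suppose that (i) holds, and let $(P_t)_{t\ge0}$ be the semigroup of
\eqref{eq:over}. For all $N$ and $D$, every positive smooth $f\in L^1(\pi)$
satisfies
\[
  \Ent_\pi(P_tf)\le\exp\big(-2e^{-2\beta M_1}t\big)\Ent_\pi(f),\qquad t\ge0.
\]
\end{theorem}

\begin{proof}
In the variable $x$, \eqref{eq:over} is the reversible diffusion
$\d X=-(X+\nabla\Psi(X))\d t+\sqrt2\,\d B$, and
$\pi\propto e^{-|x|^2/2-\Psi}$. For this diffusion, the inequality
$\Ent_\pi(f)\le\frac1{2\lambda}\int|\nabla f|^2/f\,\d\pi$ implies
$\Ent_\pi(P_tf)\le e^{-2\lambda t}\Ent_\pi(f)$ \cite[Theorem~5.2.1]{bgl}. By
\eqref{eq:lsi} with $\rho=1$ and $b=\beta M_1$, we may take
$\lambda=e^{-2\beta M_1}$.
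\end{proof}

\subsection{Ergodicity of the underdamped dynamics}\label{sec:under}

In \eqref{eq:sde} the noise acts on $Y$ only, so the log-Sobolev inequality
does not by itself give a rate. The missing estimate is \eqref{eq:key}.

\begin{theorem}\label{thm:under}
Suppose that (i) and (ii) hold, and let $(P_t)_{t\ge0}$ be the semigroup of
\eqref{eq:under}. For all $N\in\mathbb N$ and $D\in\mathbb N\cup\{\infty\}$,
every positive smooth $f\in L^1(\mu)$ satisfies
\begin{equation}\label{eq:main}
  W(P_tf)\le e^{-2\Lambda t}\,W(f),\qquad t\ge0,\qquad\text{where }
  \Lambda=\frac1{2+3me^{2\beta M_1}}.
\end{equation}
\end{theorem}

\begin{proof}
We work with \eqref{eq:sde} and \eqref{eq:mu}. Let $\mathcal A$ be the set of
bounded Lipschitz functions on $\R^{2dN}$ with positive infimum. The drift in
\eqref{eq:sde} is Lipschitz and the noise is additive, so
$P_t\mathcal A\subset\mathcal A$ by Gronwall's lemma. By the truncation in
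Lemma~\ref{lem:cut}, it suffices to treat $f\in\mathcal A$. Fix $t>0$.

\medskip\noindent\textbf{1. Translation of a trajectory}

\smallskip\noindent
Let $Z$ solve \eqref{eq:sde} with $Z_0=z$. Given $h\in\R^{2dN}$, define the
deterministic path $h_s=(h_s^x,h_s^y)$ by
\begin{equation}\label{eq:shift}
  \dot h^x_s=-h^x_s+h^y_s,\qquad \dot h^y_s=-h^x_s-h^y_s,\qquad h_0=h.
\end{equation}
This is a damped rotation: $h_s$ is linear in $h$, and $|h_s|=e^{-s}|h|$. The
process $(\tilde X_s,\tilde Y_s)=Z_s+h_s$ starts at $z+h$ and satisfies
\[
  \d\tilde X_s=(\tilde Y_s-\tilde X_s)\,\d s,\qquad
  \d\tilde Y_s=-\big(\tilde X_s+\nabla\Psi(\tilde X_s)\big)\d s
  +\sqrt2\,(\d B_s-u_s\,\d s),
\]
where $\sqrt2\,u_s=h^y_s+\nabla\Psi(X_s)-\nabla\Psi(X_s+h^x_s)$. By the
Cauchy--Schwarz inequality,
\[
  2|u_s|^2\le\big(|h^y_s|+\ell|h^x_s|\big)^2\le m|h_s|^2,\qquad\text{so}\qquad
  \int_0^t|u_s|^2\d s\le S:=\frac m4\big(1-e^{-2t}\big)|h|^2.
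\]
As $u$ is bounded and adapted, Girsanov's theorem \cite[Section~3.5]{ks} says
that $B-\int_0^\cdot u_s\,\d s$ is a Brownian motion on $[0,t]$ under the
probability with density
\[
  R=\exp\Big(\int_0^tu_s\cdot\d B_s-\frac12\int_0^t|u_s|^2\d s\Big).
\]
Uniqueness in law for \eqref{eq:sde} gives $P_tf(z+h)=\E[R\,f(Z_t+h_t)]$. For
$r>1$, $R^r$ is the exponential martingale of $ru$ multiplied by
$\exp\big(\frac{r(r-1)}2\int_0^t|u_s|^2\d s\big)$, so
$(\E R^r)^{1/r}\le e^{(r-1)S/2}$. H\"older's inequality with exponents $p>1$
and $r=p/(p-1)$ now yields
\begin{equation}\label{eq:harnack}
  \log P_tf(z+h)\le\frac1p\log\E\big[f(Z_t+h_t)^p\big]
  +\frac{m(1-e^{-2t})}{8(p-1)}\,|h|^2.
\end{equation}

\medskip\noindent\textbf{2. The limit of small translations}

\smallskip\noindent
By Rademacher's theorem, $f$ is differentiable outside a null set $F$, and
$\int P_t\mathbf 1_F\,\d\mu=\mu(F)=0$. Thus, for almost every $z$, the function
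$P_tf$ is differentiable at $z$ and $f$ is almost surely differentiable at
$Z_t$. Fix such a $z$, and evaluate all functions of the form $P_t(\cdot)$
there.

Apply \eqref{eq:harnack} to $\varepsilon h$ with $p=1+m\varepsilon/2$. The last
term becomes $\frac\varepsilon4(1-e^{-2t})|h|^2$. Both sides then equal
$\log P_tf$ at $\varepsilon=0$, so their right derivatives at $0$ are ordered
in the same way. We may differentiate under the expectation, because
$\varepsilon\mapsto f(Z_t+\varepsilon h_t)^{1+m\varepsilon/2}$ is Lipschitz on
$[0,1]$ with a deterministic constant. Multiplying the derivatives by $2P_tf$,
we obtain
\[
  2h\cdot\nabla P_tf\le2\,\E\big[h_t\cdot\nabla f(Z_t)\big]+mH
  +\frac{1-e^{-2t}}2\,|h|^2P_tf,
\]
where $H=P_t(f\log f)-P_tf\log P_tf$. Since $|h_t|=e^{-t}|h|$, we have
$2h_t\cdot\nabla f\le e^{-t}\big(|\nabla f|^2/f+|h|^2f\big)$. Moreover,
$e^{-t}+\frac12(1-e^{-2t})=1-\frac12(1-e^{-t})^2\le1$. Therefore
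\[
  2h\cdot\nabla P_tf-|h|^2P_tf\le e^{-t}P_t\Big(\frac{|\nabla f|^2}f\Big)+mH.
\]
The choice $h=\nabla P_tf/P_tf$ gives
\begin{equation}\label{eq:point}
  \frac{|\nabla P_tf|^2}{P_tf}\le e^{-t}P_t\Big(\frac{|\nabla f|^2}f\Big)+mH.
\end{equation}

\medskip\noindent\textbf{3. Integration and iteration}

\smallskip\noindent
Since $\mu$ is invariant, $\int H\,\d\mu=\Ent_\mu(f)-\Ent_\mu(P_tf)$.
Integrating \eqref{eq:point} therefore gives \eqref{eq:key}, that is,
\[
  W(P_tf)\le W(f)-(1-e^{-t})\,I(f).
\]
From $|y|^2\le2|x|^2+2|y-x|^2$ we get $|x|^2+|y-x|^2\ge\frac13|z|^2$. So
\eqref{eq:lsi} applies to $\mu$ with $\rho=\frac13$ and $b=\beta M_1$, and
\[
  W(f)\le\Big(1+\frac32me^{2\beta M_1}\Big)I(f)=\frac{I(f)}{2\Lambda}.
\]
Hence $W(P_tf)\le\big(1-2\Lambda(1-e^{-t})\big)W(f)$ for all $f\in\mathcal A$
and $t>0$. Using this $n$ times with the time step $t/n$, we find
\[
  W(P_tf)\le\big(1-2\Lambda(1-e^{-t/n})\big)^nW(f),
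\]
and \eqref{eq:main} follows as $n\to\infty$.
\end{proof}

\begin{remark}
The first equation in \eqref{eq:shift} is forced, since no noise is available
to correct $X$. The second is free, and it is chosen to make $|h_s|$ decay at
an exact exponential rate. The weight $m=1+\ell^2$ then appears as the
Cauchy--Schwarz constant in the bound on $u_s$. Pointwise estimates like
\eqref{eq:point} can also be obtained from the $\Gamma$ calculus
\cite{baudoin,gamma}. The simplification lies in Steps~1 and~2, which replace
that calculus together with its justification.
\end{remark}

\subsection{Application to the standard PIMD}\label{sec:ext}

The frequencies enter the preceding proof only through $\ell$. The standard
PIMD therefore needs no new argument, whatever the parity of $N$.

\begin{theorem}\label{thm:std}
Suppose that (i) and (ii) hold. For any $N\in\mathbb N$, let $(P_t)_{t\ge0}$ be
the semigroup of the standard PIMD of Section~\ref{sec:std}, and define $W$
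with the data \eqref{eq:std} and $m=1+M_2^2/a^2$. Then \eqref{eq:main} holds
for every positive smooth $f\in L^1(\mu)$.
\end{theorem}

\begin{proof}
Equations \eqref{eq:Psi}--\eqref{eq:mu} hold for this model. The function
$\Psi$ is again convex up to a term bounded by $\beta M_1$, and $\nabla\Psi$ is
$(M_2/a)$-Lipschitz by Lemma~\ref{lem:lip}. The proof of
Theorem~\ref{thm:under} uses nothing else.
\end{proof}

\section{Conclusion}

The uniform-in-$N$ ergodicity of the underdamped PIMD follows from one
deterministic translation of its trajectories and the classical log-Sobolev
inequality. The argument recovers the functional and the rate of Ye and Zhou.
It applies to the Matsubara mode PIMD with any numbers of modes and quadrature
points, and to the standard PIMD with any number of beads.

\appendix
\section{Auxiliary lemmas for Section~\ref{sec:erg}}\label{app}

\begin{lemma}\label{lem:lip}
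Under (ii), $\nabla\Psi$ is $\ell$-Lipschitz, with $\ell$ as in \eqref{eq:W}.
For the standard PIMD this holds with $\ell=M_2/a$.
\end{lemma}

\begin{proof}
By \eqref{eq:Psi}, $\nabla\Psi(x)=T^*[\nabla V^a(Tx)]$, where $T$ is regarded
as an operator from $\R^{dN}$ to $L^2(\sigma_D;\R^d)$. Thus $\nabla\Psi$ is
$M_2\|T\|^2$-Lipschitz, and it remains to bound $\|T\|$.

For the standard PIMD, the $c_k$ are orthonormal in $L^2(\sigma_N)$ and
$\alpha_k\ge a$, so $\|T\|^2\le1/a$. For the Matsubara mode PIMD with $N\le D$,
each $c_k$ with $k<N$ is a trigonometric polynomial of degree less than $D/2$.
The only exception is $c_{D-1}$ when $N=D$ is even, and this function vanishes
on the grid. Since $\sigma_D$ integrates trigonometric polynomials of degree
less than $D$ exactly, the remaining $c_k$ are orthonormal in $L^2(\sigma_D)$.
Again $\|T\|^2\le1/a$.

For arbitrary $N$ and $D$, the Cauchy--Schwarz inequality and
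$c_{2n-1}^2+c_{2n}^2=2/\beta$ give
\[
  |Tx(\tau)|^2\le|x|^2\sum_{k=0}^\infty\frac{c_k(\tau)^2}{\alpha_k}
  \le\frac{|x|^2}\beta\Big(\frac1a+2\sum_{n=1}^\infty
  \frac{\beta^2}{4\pi^2n^2}\Big)
  =\frac{|x|^2}\beta\Big(\frac1a+\frac{\beta^2}{12}\Big).
\]
Integration against $\sigma_D$ yields $\|T\|^2\le1/a+\beta^2/12$.
\end{proof}

\begin{lemma}\label{lem:cut}
If \eqref{eq:main} holds for all bounded Lipschitz functions with positive
infimum, then it holds for every positive smooth $f\in L^1(\mu)$.
\end{lemma}

\begin{proof}
We may assume $W(f)<\infty$. Put $\chi_n(z)=\min\{1,(n-|z|)_+\}$ and
$f_n=\chi_n^2f+1/n$, so that \eqref{eq:main} applies to $f_n$. Since $f_n\to f$
pointwise and $f_n\le f+1$, dominated convergence gives $f_n\to f$ in
$L^1(\mu)$ and $\Ent_\mu(f_n)\to\Ent_\mu(f)$. It also gives
\[
  I(f_n)\le4\int\big|\nabla(\chi_n\sqrt f\,)\big|^2\d\mu\longrightarrow I(f),
\]
because $|\nabla(\chi_n\sqrt f\,)|\le|\nabla\sqrt f\,|+\sqrt f\in L^2(\mu)$.
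Hence $\limsup_nW(P_tf_n)\le e^{-2\Lambda t}W(f)$.

By invariance of $\mu$, $P_tf_n\to P_tf$ in $L^1(\mu)$. Fatou's lemma then
gives $\Ent_\mu(P_tf)\le\liminf_n\Ent_\mu(P_tf_n)$. Moreover,
$\sqrt{P_tf_n}\to\sqrt{P_tf}$ in $L^2(\mu)$, and the gradients
$\nabla\sqrt{P_tf_n}$ are bounded in $L^2(\mu)$. As $\mu$ has a positive
continuous density, they converge weakly to $\nabla\sqrt{P_tf}$, so
$I(P_tf)\le\liminf_nI(P_tf_n)$. Together these bounds prove \eqref{eq:main} for
$f$.
\end{proof}

\end{document}
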